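# Six Samples Suffice for Unit-Free Strictly Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models and ensemble forecasts are often trained with losses that use only a few samples from the model. The standard choices, such as the energy score, depend on the unit in which each coordinate is measured, so coordinates and cases with large spread dominate the objective. The log-likelihood has no such defect, but it requires a density. We ask whether a strictly proper sample-based loss can be invariant to a separate change of units in every coordinate, with a number of samples that does not grow with the dimension. We prove that two samples are insufficient, which excludes all kernel scores, and that six suffice. The six-sample loss is explicit, takes linear time to evaluate, and extends to random functions. Its minimizer obeys a fast oracle inequality whose constants depend on neither the scales nor the dimension.

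## 1 Introduction

Many probabilistic models can be sampled but have no tractable density. They are commonly fitted with a loss that compares a few model samples with one observation. Such a loss is *strictly proper* if the true distribution uniquely minimizes its expectation [9]. Propriety at a finite sample size is called fairness in forecasting [7], and it underlies the unbiased sample gradients sought in machine learning [2]. The energy score and other kernel scores achieve it with two samples. They are used in distributional regression [17] and in learned weather models [12], where the dimension far exceeds the number of samples that one can afford.

We study how these losses depend on units. Bolin and Wallin [4] observed that common scores give more weight to cases with larger predictive spread, and introduced local scale invariance to remove this effect. In the multivariate setting the same imbalance arises between coordinates. A fixed normalization cannot correct it, because the spread of each coordinate varies from case to case and is part of what must be learned. Existing approaches each give something up. The affine-invariant scores of Kanamori and Fujisawa [11] require densities. The Dawid–Sebastiani score [6] identifies only two moments. Scores built from fixed transformations [15] preserve propriety, but the transformations do not adapt to the forecast.

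The difficulty is that an expected sample-based loss is a polynomial in the model distribution. Frongillo, Kimpara and Waggoner [8] use this fact to characterize such losses on finite spaces. Dividing by the true spread of the model is not a polynomial operation, and dividing by the sample spread generally destroys propriety. To our knowledge, it has remained open whether strict propriety and invariance to units can be combined with a sample size independent of the dimension. We show that they can.

This paper makes three contributions. (1) *An Obstruction for Kernel Scores:* A proper two-sample loss that is even approximately invariant to units cannot be strictly proper in dimension two or more. See Theorem 2.3. (2) *A Dimension-Free Construction:* We give an exactly invariant, strictly proper loss that uses six samples in every dimension, including for random functions. See Theorem 2.5. (3) *Scale-Free Guarantees:* The loss controls joint marginals quantitatively, has unbiased gradients of bounded variance, and yields a $1/n$ oracle inequality under misspecification. See Section 3.

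## 2 Unit-free losses for sample-based models

Let $\mathcal S$ be a compact metric space of *sites*, with a probability measure $\rho$ of full support. Outcomes are elements of $\mathcal X=C(\mathcal S)$. The main example is $\mathcal S=\{1,\dots,d\}$ with uniform $\rho$, so that $\mathcal X=\mathbb R^d$. For a measure $P$ on $\mathcal X$ and a tuple $\mathbf s=(s_1,\dots,s_k)$, we write $P_{\mathbf s}$ for its image under $x\mapsto(x(s_1),\dots,x(s_k))$.

Let $\mathcal P$ be the convex class of laws satisfying
$$
\sup_s\mathbb E\log(1+|X(s)|)<\infty,\qquad \sup_{s}\sup_{u\in\mathbb R}\mathbb E\log^+\frac1{|X(s)-u|}<\infty. \tag{1}
$$
These conditions concern only the one-dimensional marginals, and imply that they have no atoms. No joint density is required, so a law in $\mathcal P$ may be supported on a curve.

A *change of units* is a map $(gx)(s)=\alpha(s)x(s)+\beta(s)$, where $\alpha,\beta\in\mathcal X$ and $\alpha$ never vanishes. It preserves $\mathcal P$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

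### 2.1 Sample-based losses

An *$m$-sample loss* is a measurable function $\ell(x_1,\dots,x_m;y)$ that is integrable under the laws considered. For independent $X_1,\dots,X_m\sim P$, its score and divergence are
$$
S(P,y)=\mathbb E\,\ell(X_1,\dots,X_m;y),\qquad D(P,Q)=\mathbb E_{Y\sim Q}\{S(P,Y)-S(Q,Y)\}.
$$

**Definition 2.1.** The loss is *proper* if $D\ge0$, and *strictly proper* if $D(P,Q)>0$ whenever $P\ne Q$. It is *unit-free* if $D(gP,gQ)=D(P,Q)$ for every change of units $g$.

Invariance up to a factor depending on $g$ would not serve our purpose. That factor would reweight the cases in a training objective according to their scales. Our question is therefore:

<p align="center"><i>Does a strictly proper, unit-free loss need more samples as the dimension grows?</i></p>

*Remark 2.2.* Two existing scores come closest. The scaled continuous ranked probability score (CRPS) of [4] is unit-free when summed over coordinates. The sum sees only marginals, and it is not polynomial in $P$. The fair logarithmic score of Leutbecher and Baran [13] is multivariate and unit-free. It needs $m\ge d+3$, and its fairness is established for Gaussian forecasts. Table 1 summarizes the comparison.

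**Table 1:** Losses on $\mathbb R^d$, $d\ge2$.

| Loss | Strictly proper for the joint law | Unit-free | Model samples |
|---|---|---|---|
| Log-likelihood | ✓ | ✓ | needs a density |
| Energy score [9] | ✓ | ✗ | $2$ |
| Coordinatewise scaled CRPS [4] | ✗ | ✓ | no unbiased form |
| Fair logarithmic score [13] | among Gaussians | ✓ | $d+3$ |
| Theorem 2.5 | ✓ | ✓ | $6$ |

### 2.2 A motivating curvature analysis

We use the standard correspondence between proper scores and concave entropies [9, 19]. Given $h:\mathcal X^m\to\mathbb R$, put $H(P)=\int h\,dP^{\otimes m}$ and
$$
\ell(x_1,\dots,x_m;y)=\sum_{i=1}^m h(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_m)-(m-1)h(x_1,\dots,x_m). \tag{2}
$$
Write $H'_P$ and $H''_P$ for the derivatives of the polynomial $H$. Then $\mathbb E_QS(P,Y)=H(P)+H'_P[Q-P]$, so $D$ is the Bregman divergence of $-H$. With $\sigma=Q-P$ and $P_t=P+t\sigma$, Taylor's formula gives
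$$
D(P,Q)=-\int_0^1(1-t)\,H''_{P_t}[\sigma,\sigma]\,dt. \tag{3}
$$
When $m=2$, the curvature $H''_P$ does not depend on $P$ and so cannot adapt to its scales. This leads to the following obstruction, proved in Appendix A.1. Let $\mathcal P_0\subset\mathcal P$ consist of the finite mixtures of uniform laws on axis-parallel boxes in $\mathbb R^d$.

**Theorem 2.3.** *Let $d\ge2$, and let $\ell$ be a two-sample loss that is proper on $\mathcal P_0$. Suppose that, for some $c<\infty$, we have $D(gP,gQ)\le c\,D(P,Q)$ for all $P,Q\in\mathcal P_0$ and all changes of units $g$. Then $D(P,Q)=0$ for any two histograms on a common equally spaced grid that have the same one-dimensional marginals.*

To go beyond two samples, consider the convex function $P\mapsto P(B)^2$, where $B$ is a box involving several sites. Integrating over boxes of all positions and sizes would treat all units equally, but the integral diverges. We make it converge by weighting each box with the squared probabilities of two neighboring boxes. Weights that depend on the distribution also appear in Hoeffding's independence statistic [10]. Here they cause a problem, since they create curvature of the wrong sign.

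Our remedy is to let each weight ignore one site. Its unwanted curvature then involves fewer sites, and a term of lower order can absorb it. With two weights, every site is still seen by at least one. The resulting product of three squared probabilities requires six samples, however many sites it involves.

This plan needs a measure on triples of intervals with three properties:

- **(C1)** It is invariant under affine maps and under relabeling of the intervals.
- **(C2)** The triples that place two given points in different intervals have uniformly bounded measure.
- **(C3)** The unwanted curvature that remains at a single site is dominated by the curvature of a marginal entropy.

### 2.3 Invariant frames

On open intervals $J=(b,b+a)$, define the measure $\nu(dJ)=a^{-2}\,db\,da$. A *frame* $F=(F^1,F^2,F^3)$ is an ordering of three consecutive intervals
$$
(b,b+a),\qquad(b+a,b+2a),\qquad(b+2a,b+3a).
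$$
Let $\mu$ be the product of $a^{-2}\,db\,da$ and the uniform probability on the six orderings. Set $\gamma=\frac12\log3<0.55$. The next lemma supplies (C1)–(C3), and is proved in Appendix A.2.

**Lemma 2.4.**

*(i) The measure $\mu$ is invariant under affine bijections of $\mathbb R$ and under permutations of the labels.*

*(ii) For $j\ne l$ and $u,v\in\mathbb R$, we have $\mu\{F:u\in F^j,\ v\in F^l\}\le\gamma$.*

*(iii) For a probability measure $R$ and an atomless finite signed measure $\sigma$ on $\mathbb R$,*
$$
\int\sigma(F^2)^2R(F^1)^2\,d\mu\le\frac{22}3\int\sigma(J)^2R(J)^2\,d\nu .
$$

### 2.4 The six-sample loss

A *probe* is a pair $\omega=(s,F)$ of a site and a frame. Probes carry the measure $\Lambda=\rho\otimes\mu$, and define the events $E^j_\omega=\{x:x(s)\in F^j\}$. Group six outcomes into three pairs. For $N\subseteq\{1,2,3\}$ with $|N|\ge2$, let
$$
A_N(x_1,\dots,x_6)=\Lambda\{\omega:\ x_{2j-1},x_{2j}\in E^j_\omega\text{ for every }j\in N\}.
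$$
By Lemma 2.4(ii), $0\le A_N\le\gamma$. Writing "range" for the maximum minus the minimum, we define
$$
h(x_1,\dots,x_6)=\int\log\operatorname{range}\{x_1(s),\dots,x_4(s)\}\,\rho(ds)\;-\;\frac{A_{12}\,A_{13}}{60-A_{123}}. \tag{4}
$$
Condition (1) makes $h$ integrable for independent arguments with laws in $\mathcal P$, even if one argument is fixed.

**Theorem 2.5.** *The six-sample loss defined by (2) and (4) has the following properties.*

*(i) It is strictly proper on $\mathcal P$.*

*(ii) It is unit-free. More precisely, for $gx=\alpha x+\beta$,*
$$
\ell(gx_1,\dots,gx_6;gy)=\ell(x_1,\dots,x_6;y)+\int\log|\alpha|\,d\rho .
$$

*(iii) On $\mathbb R^d$, it can be evaluated with $O(d)$ arithmetic operations, comparisons and logarithms.*

The proof is in Appendix A.3. Together, Theorems 2.3 and 2.5 show that the least possible number of samples lies between three and six for every $d\ge2$.

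## 3 Theoretical results

From now on, $\ell$, $S$ and $D$ refer to the six-sample loss. Section 3.1 describes what the divergence controls and how the loss can be optimized. Section 3.2 gives its statistical guarantee.

### 3.1 Joint marginals and sample gradients

Choose a bounded interval $I_s$ for each site, measurably in $s$. For a tuple $\mathbf s$, let $B$ be the box whose opposite corners are independent and uniform on $\prod_iI_{s_i}$. Define the $L_2$ box discrepancy by
$$
\operatorname{disc}^2_{\mathbf s}(P,Q)=\mathbb E\{P_{\mathbf s}(B)-Q_{\mathbf s}(B)\}^2 .
$$

**Proposition 3.1.** *Let $P,Q\in\mathcal P$ and $k\ge2$. Suppose that $Q_{\mathbf s}\ge c_{\mathbf s}\operatorname{Unif}(\prod_iI_{s_i})$ for a measurable function $c_{\mathbf s}\ge0$ on $\mathcal S^k$. Then*
$$
\int c_{\mathbf s}^4\operatorname{disc}_{\mathbf s}^2(P,Q)\,\rho^{\otimes k}(d\mathbf s)\le C^kD(P,Q).
$$

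See Appendix A.4. For example, let $Q$ be Gaussian and let $I_s$ extend a fixed number of standard deviations around the mean. Then $c_{\mathbf s}$ can be chosen as a function of the correlation matrix of the $k$ sites alone.

The next result, proved in Appendix A.5, shows that the loss can be differentiated through a sampler.

**Proposition 3.2.** *Let $P_\theta\in\mathcal P$ be the law of $G_\theta(Z)\in\mathbb R^d$, where $G_\theta(Z)$ is differentiable in $\theta$ on an open convex subset of $\mathbb R^p$. Suppose that, for all $\theta$, coordinate $s$ has a density bounded by $b_s$ and satisfies $\|\nabla_\theta G_\theta(Z)(s)\|\le L/b_s$. Then, for each $\theta$ and $y$, the gradient of $\ell(G_\theta(Z_1),\dots,G_\theta(Z_6);y)$ exists almost surely, and*
$$
\mathbb E\nabla_\theta\ell=\nabla_\theta S(P_\theta,y),\qquad\mathbb E\|\nabla_\theta\ell\|^2\le CL^2 .
$$

### 3.2 Fast rates under arbitrary heteroscedasticity

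We observe $Y_1,\dots,Y_n$. Given the past and any current covariates, $Y_i$ has law $Q_i\in\mathcal P$. Each model $f$ in a finite class $\mathcal F$ uses the same information to issue a forecast $P_{f,i}\in\mathcal P$. Let $\hat f$ minimize $n^{-1}\sum_iS(P_{f,i},Y_i)$ up to an error $\varepsilon$.

**Assumption 3.3.** (Marginal regularity) Almost surely, for every $i$ and $s$, independent draws $Y,Y'\sim Q_i$ satisfy
$$
\mathbb E|Y(s)-Y'(s)|^{1/2}\cdot\mathbb E|Y(s)-Y'(s)|^{-1/2}\le K .
$$

The assumption does not depend on units. It restricts neither the models nor the dependence between sites. Log-concave marginals satisfy it with $K=3$, because a log-concave density of variance one is bounded by one [14].

**Theorem 3.4.** *Under Assumption 3.3, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\frac1n\sum_{i=1}^nD(P_{\hat f,i},Q_i)\le3\min_{f\in\mathcal F}\frac1n\sum_{i=1}^nD(P_{f,i},Q_i)+\frac{C\log(eK)\log(2|\mathcal F|/\delta)}n+2\varepsilon .
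$$

The proof is in Appendix A.6. Both the estimator and the bound are unchanged if each coordinate of each case is expressed in its own units. By contrast, multiplying one case by a large constant makes the energy-score objective depend almost entirely on that case.

## 4 Discussion

We have shown that invariance to a separate unit at every site costs only a constant number of model samples. The group of changes of units has dimension $2d$ on $\mathbb R^d$, and is infinite-dimensional for random functions. Six samples nevertheless suffice, because the same samples are reused at every order of interaction.

Several limitations remain. First, we have not determined whether three, four or five samples suffice in every dimension. Second, the constant $60$ comes from a worst-case curvature bound. It makes the dependence term in (4) numerically small, and we have not tested the loss empirically. Third, condition (1) excludes marginals with atoms. Finally, Theorem 3.4 concerns the score averaged over model samples, so simulation error enters only through $\varepsilon$.

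## A Technical proofs

### A.1 Proof of Theorem 2.3

We first show that $D$ is a squared Hilbert seminorm. We then use the classical fact that a bounded Hilbert-valued martingale cannot keep making steps of a fixed size (see, e.g., [16]).

**Step 1: Quadratic form.** Symmetrize $\ell$ in its first two arguments, and let $\bar\ell$ be its trilinear extension to the span of $\mathcal P_0$. For $t\in(0,1)$, the function $t'\mapsto\bar\ell(P_{t'},P_{t'};P_t)$ is minimized at $t'=t$. Hence $\bar\ell(Q-P,P_t;P_t)=0$, and by continuity this also holds at $t=0$.

It follows that $\bar\ell(\sigma,P;P)=0$ for every $P\in\mathcal P_0$ and every $\sigma$ of mass zero in the span. Differentiating twice along a segment gives $\bar\ell(\sigma,\tau;\tau)=0$ whenever $\tau$ also has mass zero.

On measures of mass zero, $\bar\ell$ is therefore symmetric in its first two arguments and antisymmetric in its last two. Such a trilinear form vanishes. Consequently $\|\sigma\|^2:=\bar\ell(\sigma,\sigma;R)$ does not depend on $R\in\mathcal P_0$, and $D(P,Q)=\|P-Q\|^2$. Every $\sigma$ of mass zero in the span is a multiple of some $P-Q$. The form is thus nonnegative, and
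$$
c^{-1}\|\sigma\|^2\le\|g\sigma\|^2\le c\|\sigma\|^2 .
$$

**Step 2: Repeated halving.** Single out one coordinate. Let $\tau$ be a signed step measure of mass zero on the others, and put $v(J)=\operatorname{Unif}(J)\otimes\tau$. Fix an interval $J$ with halves $J_-$ and $J_+$. Let $e_n$ be the average of $\|v(J')\|^2$ over the $2^n$ equal subintervals $J'$ of $J$. Each $J'$ is an affine image of $J$, so Step 1 and the parallelogram law give
$$
e_n\le c\|v(J)\|^2,\qquad e_{n+1}-e_n\ge\frac1{4c}\|v(J_-)-v(J_+)\|^2 .
$$
Letting $n\to\infty$ shows that $\|v(J_-)-v(J_+)\|=0$.

Now take two histograms as in the theorem. In each coordinate, split the space of grid measures into the span of one probability measure and the subspace of mass zero. Since the marginals agree, $P-Q$ is a sum of product measures with at least two factors of mass zero. Each product is a linear combination of measures $v(J_-)-v(J_+)$, where $J_-$ and $J_+$ are adjacent cells. Hence $\|P-Q\|=0$. ∎

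### A.2 Proof of Lemma 2.4

(i) The measure $a^{-2}\,db\,da$ is preserved by translations, dilations and reflections. The uniform distribution on orderings is preserved by reversal and by relabeling.

(ii) The set is empty if $u=v$, so assume $u<v$. The substitution $p=(u-b)/a$, $q=(v-b)/a$ turns $a^{-2}\,db\,da$ into $dp\,dq/(q-p)$. Its integral is $2\log2$ over each of $(0,1)\times(1,2)$ and $(1,2)\times(2,3)$. Over $(0,1)\times(2,3)$ it is $3\log3-4\log2$. Each pair of positions receives the labels $(j,l)$ with probability $1/6$. The total is $(3\log3)/6=\gamma$.

(iii) Let $J'$ be the convex hull of $F^1\cup F^2$, and let $J''$ be the interior of $J'\setminus F^2$. Both intervals contain $F^1$, and $\sigma(F^2)=\sigma(J')-\sigma(J'')$. Therefore
$$
\sigma(F^2)^2R(F^1)^2\le2\sigma(J')^2R(J')^2+2\sigma(J'')^2R(J'')^2 .
$$
Their lengths are $(2a,a)$ with probability $2/3$ and $(3a,2a)$ with probability $1/3$. For a fixed ordering, the map to such an interval of length $ka$ sends $a^{-2}\,db\,da$ to $k\nu$. The constant is thus $2(\frac23\cdot3+\frac13\cdot5)=\frac{22}3$. ∎

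### A.3 Proof of Theorem 2.5

#### A.3.1 Outline of proof

Expanding the fraction in (4) as a geometric series gives
$$
H=H_0-\sum_{k\ge0}60^{-k-1}\Phi_k,\qquad\Phi_k(R)=\int A_{12}A_{13}A_{123}^k\,dR^{\otimes6},
$$
where $H_0$ is the expected log-range term. We compute the curvature of $H_0$ and bound that of each $\Phi_k$. The unwanted part at order $k$ is absorbed at order $k-1$, and the unwanted part at order zero is absorbed by $H_0$. We then show that the remaining curvature separates distinct laws.

Below, $R\in\mathcal P$, and $\sigma,\tau$ are differences of laws in $\mathcal P$.

#### A.3.2 Curvature of the marginal term

We express the logarithm as a measure of intervals, as in the cone construction of log-correlated processes [1]. For finitely many points of range $r>0$, and for $a_0\ge1$, direct integration gives
$$
\log a_0-1-\nu\{J:|J|\le a_0,\ J\text{ contains the points}\}=
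\begin{cases}\log r-r/a_0,&r\le a_0,\\ \log a_0-1,&r>a_0.\end{cases} \tag{5}
$$
The right side is at most $1+|\log r|$ in absolute value and tends to $\log r$ as $a_0\to\infty$.

Integrate (5) against $\sigma_s\otimes\tau_s\otimes R_s\otimes R_s$, and then against $\rho$. The constant disappears because $\sigma$ has mass zero. Dominated convergence yields
$$
-(H_0)''_R[\sigma,\tau]=12\lim_{a_0\to\infty}\iint_{|J|\le a_0}\sigma_s(J)\tau_s(J)R_s(J)^2\,d\nu\,d\rho . \tag{6}
$$
In particular, by monotone convergence,
$$
-(H_0)''_R[\sigma,\sigma]=12M_R(\sigma),\qquad M_R(\sigma):=\iint\sigma_s(J)^2R_s(J)^2\,d\nu\,d\rho .
$$

#### A.3.3 Curvature of the dependence terms

Represent $A_{12}$ by a probe $\xi$, $A_{13}$ by a probe $\zeta$, and $A_{123}^k$ by probes $\omega_1,\dots,\omega_k$. Put $G^j_k=\bigcap_{i\le k}E^j_{\omega_i}$, with $G_0^j=\mathcal X$, and define
$$
B_1=G^1_k\cap E^1_\xi\cap E^1_\zeta,\qquad B_2=G^2_k\cap E^2_\xi,\qquad B_3=G^3_k\cap E^3_\zeta .
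$$
By Tonelli's theorem,
$$
\Phi_k(R)=\int R(B_1)^2R(B_2)^2R(B_3)^2\,d\Lambda^{\otimes(k+2)} .
$$
If the six copies of $R$ are replaced by any finite positive measures, this integral is at most $\gamma^{k+2}$ times the product of their masses. We may therefore differentiate under the integral and under the sum over $k$.

Let $u_j=\sigma(B_j)\prod_{l\ne j}R(B_l)$. The second derivative of the integrand in direction $\sigma$ is
$$
2\sum_ju_j^2+8\sum_{j<l}u_ju_l
=u_1^2-26(u_2^2+u_3^2)+(u_1+4u_2+4u_3)^2+12(u_2-u_3)^2 . \tag{7}
$$
Define
$$
T_k=\int u_1^2\,d\Lambda^{\otimes(k+2)},\qquad U_k=\int u_2^2\,d\Lambda^{\otimes(k+2)} .
$$
Exchanging labels $2,3$ and probes $\xi,\zeta$ shows that the integral of $u_3^2$ also equals $U_k$. Hence
$$
(\Phi_k)''_R[\sigma,\sigma]\ge T_k-52U_k . \tag{8}
$$

**Lemma A.1.** *We have $U_0\le\frac{22}3\gamma M_R(\sigma)$, and $U_k\le\gamma T_{k-1}$ for $k\ge1$.*

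*Proof.* For any events $B,B'$, Lemma 2.4(ii) and Tonelli's theorem give
$$
\int R(B\cap E^1_\zeta)\,R(B'\cap E^3_\zeta)\,\Lambda(d\zeta)\le\gamma R(B)R(B').
$$
The integrand is at most $R(B)R(B')$, so the integral of its square is at most $\gamma R(B)^2R(B')^2$. Since $B_2$ does not depend on $\zeta$, integrating out $\zeta$ gives
$$
U_k\le\gamma\int\sigma(G_k^2\cap E^2_\xi)^2\,R(G_k^1\cap E^1_\xi)^2\,R(G_k^3)^2\,d\Lambda^{\otimes(k+1)} .
$$
For $k=0$, Lemma 2.4(iii) finishes the proof. For $k\ge1$, enlarge $G^1_k$ to $G^1_{k-1}$. The integrand becomes
$$
\sigma(G^2_{k-1}\cap E^2_\xi\cap E^2_{\omega_k})^2\;R(G^1_{k-1}\cap E^1_\xi)^2\;R(G^3_{k-1}\cap E^3_{\omega_k})^2 .
$$
Rename $\omega_k$ as $\zeta$, and exchange labels $1$ and $2$ in every frame. This is the integrand of $T_{k-1}$, and the measure is unchanged by Lemma 2.4(i). ∎

Now set
$$
T_R(\sigma)=\sum_{k\ge0}60^{-k-1}T_k,\qquad U_R(\sigma)=\sum_{k\ge0}60^{-k-1}U_k,\qquad W_R=8M_R+\tfrac12T_R .
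$$

**Lemma A.2.** *We have $-H''_R[\sigma,\sigma]\ge W_R(\sigma)$ and $|H''_R[\sigma,\tau]|\le25\sqrt{W_R(\sigma)W_R(\tau)}$.*

*Proof.* Since $52\gamma<30$, Lemma A.1 gives
$$
52U_R\le\frac{52\gamma}{60}\Big(T_R+\frac{22}3M_R\Big)\le\frac12T_R+4M_R .
$$
By (8), it follows that $-H''_R[\sigma,\sigma]\ge12M_R+T_R-52U_R\ge W_R$.

For the second claim, the quadratic form on the left of (7) has eigenvalues $10,-2,-2$. By the Cauchy–Schwarz inequality, the dependence terms contribute at most
$$
10\sqrt{(T_R+2U_R)(\sigma)\,(T_R+2U_R)(\tau)} .
$$
By (6), the marginal term contributes at most $12\sqrt{M_R(\sigma)M_R(\tau)}$. It remains to use $T_R+2U_R\le2.1W_R$ and $12M_R\le1.5W_R$. ∎

#### A.3.4 Strict propriety

Let $\sigma=Q-P$. Since $P_t\ge tQ$, we have $T_{P_t}\ge t^4T_Q$. Also $\int_0^1(1-t)t^4\,dt=1/30$. Equation (3) and Lemma A.2 therefore give
$$
D(P,Q)\ge\int_0^1(1-t)W_{P_t}(\sigma)\,dt\ge\frac1{60}T_Q(\sigma). \tag{9}
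$$
Fix $k\ge2$ and keep only the term $T_{k-2}$. Shrinking $B_2$ and $B_3$ so that each uses all $k$ probes yields
$$
D(P,Q)\ge60^{-k}\int\Gamma_{\mathbf s}\,\rho^{\otimes k}(d\mathbf s), \tag{10}
$$
where
$$
\Gamma_{\mathbf s}=\int\sigma_{\mathbf s}\Big(\prod_iF_i^1\Big)^2Q_{\mathbf s}\Big(\prod_iF_i^2\Big)^2Q_{\mathbf s}\Big(\prod_iF_i^3\Big)^2d\mu^{\otimes k}.
$$

We claim that $\Gamma_{\mathbf s}=0$ implies $\sigma_{\mathbf s}=0$. The one-dimensional marginals are atomless, so the integrand is continuous in the frames. As $\mu$ has full support, the integrand then vanishes identically.

Fix any $u\in\mathbb R^k$. By atomlessness, we can choose $v,w$ in the support of $Q_{\mathbf s}$ such that $|v_i-u_i|$ and $|w_i-u_i|$ are positive and distinct for every $i$. In coordinate $i$, call these distances $r<r'$. After a reflection, assume that the farther point lies to the right of $u_i$. Choose $a$ with $\max\{r,r'/2\}<a<r'$, and consider
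$$
(u_i-a,u_i),\qquad(u_i,u_i+a),\qquad(u_i+a,u_i+2a).
$$
The farther point lies in the third interval, and the nearer point lies in one of the first two. We have found a frame with $v_i\in F_i^2$ and $w_i\in F_i^3$, in which $u_i$ is an endpoint of $F_i^1$.

Move this endpoint slightly in each coordinate, keeping the ordering and the other endpoint of $F_i^1$ fixed. The open boxes $\prod_iF_i^2$ and $\prod_iF_i^3$ still contain $v$ and $w$, so they have positive $Q_{\mathbf s}$-measure. Thus $\sigma_{\mathbf s}(\prod_iF_i^1)=0$ for every position of the moving corner near $u$. By inclusion–exclusion, $\sigma_{\mathbf s}$ vanishes on all boxes in a neighborhood of $u$. Since $u$ was arbitrary, the claim follows.

If $D(P,Q)=0$, then (10) gives $P_{\mathbf s}=Q_{\mathbf s}$ for almost every tuple of every length $k\ge2$. These tuples are dense because $\rho$ has full support. Outcomes are continuous functions, so all finite-dimensional laws agree. Hence $P=Q$, which proves (i).

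#### A.3.5 Invariance and computation

By Lemma 2.4(i), a change of units leaves each $A_N$ unchanged. It adds $\int\log|\alpha|\,d\rho$ to the log-range term. The coefficients in (2) sum to one, which proves (ii).

For (iii), fix a site and an ordering. The condition defining $A_N$ consists of at most twelve linear inequalities in $(a,b)$. For each $a$, the admissible values of $b$ form an interval. Its length is piecewise linear in $a$, with a bounded number of pieces. The integral of each piece against $a^{-2}\,da$ is elementary, so each site takes constant time. ∎

### A.4 Proof of Proposition 3.1

By (10), it suffices to show that $c_{\mathbf s}^4\operatorname{disc}_{\mathbf s}^2\le C^k\Gamma_{\mathbf s}$. By affine invariance, assume that each $I_{s_i}=[0,1]$.

Call an interval $J\subset[0,1]$ *moderate* if its length $a$ lies in $[1/40,1/5]$. Two further intervals of length $a$ fit inside $[0,1]$ on at least one side of $J$. Two of the six orderings place $F^2$ and $F^3$ on that side of $F^1=J$. When this happens in every coordinate, both $Q_{\mathbf s}$-probabilities in $\Gamma_{\mathbf s}$ are at least $c_{\mathbf s}\prod_ia_i$. Since $\frac13a^4a^{-2}\ge1/4800$, we obtain
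$$
\Gamma_{\mathbf s}\ge\frac{c_{\mathbf s}^4}{4800^k}\int_{\text{all }J_i\text{ moderate}}\sigma_{\mathbf s}\Big(\prod_iJ_i\Big)^2\prod_idb_i\,da_i . \tag{11}
$$

Next, for any bounded measurable $\varphi$ on $[0,1]$,
$$
\iint\{\varphi(u)-\varphi(v)\}^2\le8\iint_{|u-v|\ge\frac18}\{\varphi(u)-\varphi(v)\}^2\le1000\iint_{\frac1{40}\le|u-v|\le\frac15}\{\varphi(u)-\varphi(v)\}^2 .
$$
For the first inequality, pass through a third point at distance at least $1/8$ from both $u$ and $v$. Such points have measure at least $1/2$, and we average over them. For the second, divide the segment into five equal parts and apply the Cauchy–Schwarz inequality. Each of the five changes of variables has Jacobian $1/5$.

Apply this inequality to the distribution function of $\sigma_{\mathbf s}$, one coordinate at a time. It bounds $\operatorname{disc}_{\mathbf s}^2$ by $2000^k$ times the integral in (11). ∎

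### A.5 Proof of Proposition 3.2

The loss is a fixed smooth Lipschitz function of a bounded number of averages over sites. Each averaged quantity is a function $\psi(u)$ of four or six real numbers: either a log-range or the one-site version of some $A_N$. Writing $r(u)$ for the range of these numbers, we claim that
$$
|\psi(u)-\psi(u')|\le\frac{C\|u-u'\|_\infty}{\min\{r(u),r(u')\}} . \tag{12}
$$
This is immediate for the log-range. For $A_N$, consider a frame counted for exactly one of $u$ and $u'$. It has $3a\ge\min\{r(u),r(u')\}$, and one of its four endpoints lies between some $u_i$ and $u_i'$. For fixed $a$, the corresponding values of $b$ have measure at most $24\|u-u'\|_\infty$. Integrating against $a^{-2}\,da$ proves (12).

At site $s$, at most one argument of $\psi$ is the fixed value $y(s)$. The others are independent, with densities bounded by $b_s$. Hence $\mathbb P(r\le t)\le(2b_st)^3$, which gives $\mathbb E\,r^{-2}\le12b_s^2$.

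By (12) and Rademacher's theorem, $\psi$ is almost surely differentiable in its random arguments. The chain rule and Minkowski's inequality then give $\mathbb E\|\nabla_\theta\ell\|^2\le CL^2$. In the same way, (12) bounds the $L_2$ norm of the difference quotients in $\theta$ by $CL$. They are therefore uniformly integrable, and differentiation commutes with expectation. ∎

### A.6 Proof of Theorem 3.4

We show that the excess score is sub-Gaussian, with variance proxy proportional to its mean. The argument uses the duality between transportation inequalities and exponential moments [3]. The oracle inequality then follows by a standard argument for fast rates (see, e.g., [18]).

Fix $P,Q\in\mathcal P$, with $Q$ satisfying Assumption 3.3. Write $\sigma=Q-P$, $D=D(P,Q)$ and $\Delta(y)=S(P,y)-S(Q,y)$. Let $Q'$ have a bounded density with respect to $Q$, so that $Q'\in\mathcal P$. Put $\tau=Q'-Q$ and $\kappa=\mathrm{KL}(Q'\|Q)$.

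**Step 1: Relative entropy controls the curvature.** We claim that
$$
W_R(\tau)\le C\log(eK)\,\kappa\qquad\text{for every }R\in\mathcal P. \tag{13}
$$
Each $T_k$ is the integral of a function with values in $[0,1]$ against $\tau^{\otimes2}\otimes R^{\otimes4}$. Pinsker's inequality thus gives $T_R(\tau)\le\|\tau\|_1^2\le2\kappa$.

For $M_R$, we use an estimate similar to the weighted Pinsker inequalities of [5]. Fix a site $s$. By Assumption 3.3, there is $c>0$ such that $(|Y(s)-Y'(s)|/c)^{1/2}$ and its reciprocal both have expectation at most $\sqrt K$. The function $\psi(u,v)=\frac12\big|\log(|u-v|/c)\big|$ therefore satisfies $\iint e^\psi\,dQ_s\,dQ_s\le2\sqrt K$. Applying (5) to two points gives
$$
\int\tau_s(J)^2\,d\nu=-\iint\log\frac{|u-v|}c\,d\tau_s\,d\tau_s\le2\iint\psi\,d|\tau_s|\,d|\tau_s| .
$$
Let $q=dQ'_s/dQ_s$, $z=|q-1|$ and $\lambda=\int z\,dQ_s$. Then $\lambda\le\min\{2,\sqrt{2\kappa}\}$, and we may assume $\lambda>0$. The Gibbs variational inequality, applied to $(|\tau_s|/\lambda)^{\otimes2}$, gives
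$$
\iint\psi\,d|\tau_s|\,d|\tau_s|\le\lambda^2\log(2\sqrt K)+2\int\lambda z\log(z/\lambda)\,dQ_s .
$$
Since $\lambda\log(1+z/\lambda)$ increases with $\lambda$,
$$
\lambda z\log(z/\lambda)\le2z\log(1+z)\le4(q\log q-q+1).
$$
For $q\ge1$, the last inequality follows from $\log(1+z)\ge2z/(2+z)$. For $q\le1$, it follows from $q\log q-q+1\ge z^2/2$. Using $\mathrm{KL}(Q'_s\|Q_s)\le\kappa$, we conclude that
$$
\int\tau_s(J)^2\,d\nu\le\{16+2\log(4K)\}\kappa .
$$
The same bound holds for $M_R(\tau)$, which proves (13).

**Step 2: Sub-Gaussian excess score.** The function $t\mapsto W_{P_t}(\sigma)$ is a nonnegative combination of the polynomials $t^j(1-t)^{4-j}$, $0\le j\le4$. Multiplying one of these by $1-t$ multiplies its integral by $(5-j)/6\ge1/6$. Hence (9) gives $\int_0^1W_{P_t}(\sigma)\,dt\le6D$.

By Lemma A.2, (13) and the Cauchy–Schwarz inequality,
$$
|\mathbb E_{Q'}\Delta-D|=\big|H'_P[\tau]-H'_Q[\tau]\big|=\Big|\int_0^1H''_{P_t}[\sigma,\tau]\,dt\Big|\le\sqrt{2VD\kappa},
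$$
where $V=C\log(eK)$. By truncation, the supremum in the Gibbs variational formula may be restricted to bounded densities. For every real $\eta$, we obtain
$$
\log\mathbb E_Qe^{\eta(\Delta-D)}=\sup_{Q'}\{\eta(\mathbb E_{Q'}\Delta-D)-\kappa\}\le\tfrac12\eta^2VD . \tag{14}
$$

**Step 3: Oracle inequality.** For $f\in\mathcal F$, write
$$
\Delta_f=\sum_{i}\{S(P_{f,i},Y_i)-S(Q_i,Y_i)\},\qquad D_f=\sum_iD(P_{f,i},Q_i).
$$
Apply (14) conditionally at each step, with $\eta=\pm1/V$. This gives
$$
\mathbb E\exp\Big\{\frac{\pm(\Delta_f-D_f)-D_f/2}{V}\Big\}\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
|\Delta_f-D_f|\le\tfrac12D_f+V\log(2|\mathcal F|/\delta)\qquad\text{for all }f\in\mathcal F .
$$
On this event, the inequality $\Delta_{\hat f}\le\Delta_f+n\varepsilon$ implies
$$
D_{\hat f}\le3D_f+4V\log(2|\mathcal F|/\delta)+2n\varepsilon
$$
for every $f$. Dividing by $n$ completes the proof. ∎
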